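# A Short Proof of the Bilateral Privacy Bounds for Vertical Federated Boosted Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertical federated learning lets two organizations train one model on different attributes of the same people. MaskedXGBoost, due to Zhang et al., does this for boosted trees by exchanging structured Gaussian noise. Its central result is a differential privacy bound for each party, and the harder of the two rests on a long estimate for a ratio of trigonometric products. We replace that estimate by a few lines of algebra, which also sharpen it. The harder bound is false as printed, so it must be corrected. Once the dataset size is replaced by the number $s$ of instances in the left child, we prove it with its original constants whenever $s\ge3$ and at least two noise vectors are used. We give a corrected bound in the remaining cases, counterexamples to the printed statement, and short proofs of the other party's bound and of the utility theorem.

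## 1 Introduction

The data needed for a prediction task are often divided between institutions that cannot pool them. In *vertical federated learning*, an *active party* (AP) owns the labels and a *passive party* (PP) owns further features of the same instances. To train XGBoost [2] together, they must add up AP's gradients over sets that only PP knows. Encryption solves this at a high cost [3]. MaskedXGBoost [1] instead masks the gradients with noise that nearly cancels in each required sum.

**Existing Solutions.** Zhang et al. [1] state a utility bound (their Theorem 1) and a bilateral privacy guarantee (Theorem 2 for AP and Theorem 3 for PP). Most of the work goes into Theorem 3, whose proof occupies two appendices. One of them is devoted to a single determinant ratio. We know of no other proof.

**Our Contributions.** We number our theorems as in [1].

- **(C1) An Algebraic Proof for PP.** Two entries of the identity $\Sigma'\Sigma'^{-1}=I$, where $\Sigma'$ is the noise covariance, show that the determinant ratio is a number in $[1,2]$ times a number in $[\frac12,1]$. This replaces all of [1, Appendix E].
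- **(C2) The Correct Statement.** Theorem 3 of [1] cannot be proved literally. It uses the dataset size where the active set size is needed, and for one noise vector it fails even on the pair of inputs analyzed there. We exhibit both failures and prove the corrected statement for all adjacent inputs, in both directions.
- **(C3) Short Proofs for AP and for Utility.** AP's bound follows from post-processing, with no covariance spectrum. The utility bound follows from continuity.

## 2 Preliminaries

### 2.1 MaskedXGBoost

**Splitting Vector.** PP describes a candidate split of $n$ instances by $m\in\{0,1\}^n$. The *active set* $\{i:m_i=1\}$ is the left child and has size $n_A$. Put $n_I=n-n_A$. We order the active set cyclically by index, and write $i^-$ and $i^+$ for the predecessor and successor of $i$.

**Noise Calibration.** Fix $\sigma_1,\sigma_2>0$. PP sends an $n\times W$ matrix $B$ with independent columns. Each column is a sum of three independent parts:

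- *active noise* $p_i-p_{i^-}$ at each active $i$, where the $p_i$ are i.i.d. $\mathcal N(0,\sigma_1^2)$;
- *inactive noise*, i.i.d. $\mathcal N(0,2\sigma_1^2)$ at the other coordinates;
- *disturbing noise*, i.i.d. $\mathcal N(0,\sigma_2^2)$ at all coordinates.

Let $P_m$ be the law of $B$, and put $\rho=\sigma_2^2/\sigma_1^2$. Each column of $B/\sigma_1$ has law $\mathcal N(0,\Sigma_m)$, where

$$\Sigma_m=(2+\rho)I-S_m-S_m^\top,\qquad S_m=\sum_{i\text{ active}}\mathbf e_i\mathbf e_{i^+}^\top. \tag{1}$$

**Information Noising.** AP holds gradients and Hessians $g,h\in[-\mu/2,\mu/2]^n$. It picks $\omega,\omega'\in\mathbb R^W$ of squared norm $C>0$, independently of $B$ and of the data. It returns $\langle g\rangle=g+B\omega$ and $\langle h\rangle=h+B\omega'$.

**Splitting Score.** Let $g^L=m^\top g$ and $g^R=\sum_i g_i-g^L$, and define $h^L,h^R$ likewise. Let $\lambda$ be the regularization parameter. Up to an additive constant, the true score is $F(0,0)$ and PP's estimate is $F(m^\top B\omega,\,m^\top B\omega')$, where

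$$F(x,z)=\frac12\left(\frac{(g^L+x)^2}{h^L+\lambda+z}+\frac{(g^R-x)^2}{h^R+\lambda-z}\right).$$

### 2.2 Differential Privacy (DP) and Local Differential Privacy (LDP)

Write $P\preceq_{\varepsilon,\delta}Q$ if $P(\mathcal O)\le e^\varepsilon Q(\mathcal O)+\delta$ for every event $\mathcal O$. A mechanism is $(\varepsilon,\delta)$-DP if its output laws satisfy this for every *ordered* pair of adjacent inputs [5]. It is $(\varepsilon,\delta)$-LDP if they do so for every ordered pair of inputs. As in [1], splitting vectors are adjacent when they differ in one entry.

The next lemma is standard; see [5, 6, 8].

**Lemma 1 (Privacy Loss).** *Let $P,Q$ have positive densities, and let $L=\ln(dP/dQ)$.*

*(i) We have $P\preceq_{\varepsilon,\delta}Q$ whenever $\delta\ge P(L>\varepsilon)$.*

*(ii) Let $P=\mathcal N(0,\Sigma)$ and $Q=\mathcal N(0,\Sigma')$, and let $1+\nu_j$ be the eigenvalues of $\Sigma'^{-1}\Sigma$. Under $P$, the variable $2L$ has the law of $\sum_j\nu_jy_j^2-\ln\prod_j(1+\nu_j)$, with the $y_j$ independent standard normals.*

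*Proof.* For (i), split $\mathcal O$ according to whether $L\le\varepsilon$. For (ii), at the point $\Sigma^{1/2}y$ we have

$$2L=y^\top(\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}-I)y-\ln\det(\Sigma'^{-1}\Sigma).$$

Rotate $y$ to diagonalize the form. ∎

### 2.3 Notations

Throughout, $y_1,y_2,y_3$ are independent standard normals, with density $\phi$ and distribution function $\Phi$. For $s\ge1$ and $l\in\mathbb Z$, put

$$\gamma_l=\frac1s\sum_{j=0}^{s-1}\frac{\cos(2\pi jl/s)}{2+\rho-2\cos(2\pi j/s)},\qquad (a,b,c)=(\gamma_0,\gamma_1,\gamma_2). \tag{2}$$

Let $k_1,k_2,k_3$ be the eigenvalues of

$$K_s=\begin{bmatrix}b-c&a+c&b-a\\a-b&2b&a-b\\b-a&a+c&b-c\end{bmatrix}.$$

For $\varepsilon>W\ln2$, set $t=2\varepsilon/W-2\ln2>0$ and

$$\delta_s=W\Pr\Big(\sum_{j=1}^3k_jy_j^2\ge t\Big),\qquad \tilde\delta_s=W\Pr\Big(\sum_{j=1}^3\frac{-k_j}{1+k_j}\,y_j^2\ge t\Big).$$

An *adjacent pair of size $s$* is a pair $(m,m')$ in which $m'$ has $s$ ones and $m$ is obtained by changing one of them to zero.

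## 3 Problem Statement and Existing Solutions

### 3.1 Problem Statement

In this notation, Theorem 3 of [1] asserts that releasing $B$ is $(\varepsilon,\delta)$-DP for all $\varepsilon>W\ln2$ and $\delta\ge\delta_n$. We seek a valid form of this assertion and an elementary proof of it.

### 3.2 Existing Solutions

**Spectral Reduction.** Appendix D of [1] treats one pair of size $n$, in the direction $P_m\preceq P_{m'}$. It reduces the privacy loss to $K_n$, and records the eigenvalue $a-c$ and the sum and product of the other two. Other pairs and the opposite direction are said to be similar.

**Determinant Bound.** Appendix E of [1] bounds $\det\Sigma_{m'}/\det\Sigma_m$ between $\frac14$ and $2$. It expands both determinants as trigonometric products and compares their factors according to the parity of $n$. It then proves monotonicity in the noise ratio by differentiation, and monotonicity in $n$ by a sine product formula. Finally it passes to the limit and evaluates $\int_0^{2\pi}\ln(1-\cos x)\,dx$.

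## 4 Our Proposal: Two Linear Identities

### 4.1 Overview

We keep the reduction to a $3\times3$ matrix from [1], but evaluate neither large determinant. Their ratio is $\det(I+K_s)$, and two linear relations among $a,b,c$ bound it at once.

**Lemma 2.** *Let $(m,m')$ be an adjacent pair of size $s\ge2$, and write $\Sigma=\Sigma_m$, $\Sigma'=\Sigma_{m'}$. Then $\Sigma'^{-1}\Sigma-I$ and $K_s$ have the same nonzero eigenvalues, with multiplicity. Moreover,*

$$D:=\det(\Sigma'^{-1}\Sigma)=(1+a-c)(1-\rho b)\in[\tfrac12,2].$$

The next two subsections prove the lemma.

### 4.2 Reduction to Three Coordinates

Let $i$ be the entry that changes, and let $i^\pm$ be its neighbours in the cycle of $m'$. They coincide if $s=2$. Passing from $m'$ to $m$ replaces the arcs $i^-\to i\to i^+$ by $i^-\to i^+$. On its active set, $\Sigma'$ is circulant with eigenvalues $2+\rho-2\cos(2\pi j/s)$, so its inverse has entry $\gamma_l$ at cyclic offset $l$. With $E=[\mathbf e_{i^-}\ \mathbf e_i\ \mathbf e_{i^+}]$, we therefore have

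$$\Sigma-\Sigma'=E\Delta E^\top,\quad \Delta=\begin{bmatrix}0&1&-1\\1&0&1\\-1&1&0\end{bmatrix},\quad E^\top\Sigma'^{-1}E=\begin{bmatrix}a&b&c\\b&a&b\\c&b&a\end{bmatrix}.$$

Hence $\Sigma'^{-1}\Sigma-I=(\Sigma'^{-1}E\Delta)E^\top$ has the same nonzero eigenvalues as $E^\top(\Sigma'^{-1}E\Delta)=K_s$.

### 4.3 The Determinant Bound

The $(i,i)$ and $(i,i^+)$ entries of $\Sigma'\Sigma'^{-1}=I$ read

$$(2+\rho)a-2b=1,\qquad (2+\rho)b=a+c. \tag{3}$$

Adding them gives

$$(a-c)+\rho a+\rho b=1.$$

By (2), we have $b,c\le a$ and $a+c>0$, so $b>0$ by (3). The three summands are thus nonnegative, and the last is at most the second. Therefore

$$0\le a-c\le1,\qquad 0<\rho b\le\tfrac12. \tag{4}$$

The vector $(1,0,-1)^\top$ is an eigenvector of $K_s$ with eigenvalue $k_2=a-c$. On vectors $(x,z,x)^\top$, the matrix $K_s$ acts as $\begin{bmatrix}2b-a-c&a+c\\2(a-b)&2b\end{bmatrix}$. By (3), the trace and determinant of this block are

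$$k_1+k_3=(2-\rho)b,\qquad k_1k_3=4b^2-2a(a+c)=-2b. \tag{5}$$

So $(1+k_1)(1+k_3)=1-\rho b$, and Lemma 2 follows from (4). ∎

## 5 Theoretical Analysis

### 5.1 Utility Analysis

**Theorem 1.** *Suppose $h^L+\lambda$ and $h^R+\lambda$ are positive, and let $\kappa=\sigma_2\sqrt{n_AC}>0$. For each $\alpha>0$ there is an $\eta>0$, independent of $\kappa$, such that the estimated score is off by $\alpha$ or more with probability at most $U(\alpha,\kappa)=4\Phi(-\eta/\kappa)$. In particular, $U(\alpha,\kappa)\to0$ as $\kappa\to0$.*

Appendix A gives the proof and also treats the explicit integral bound of [1].

### 5.2 Privacy Analysis: The Active Party

**Theorem 2.** *Let $\varepsilon>0$ and $0<\delta<1$. Each of the mechanisms $g\mapsto\langle g\rangle$ and $h\mapsto\langle h\rangle$ is $(\varepsilon,\delta)$-LDP if*

$$\tau^2:=\frac{n_I\mu^2}{C(2\sigma_1^2+\sigma_2^2)}+\frac{n_A\mu^2}{C\sigma_2^2}\le2\Big(\varepsilon-2\ln\delta-2\sqrt{\ln\delta\,(\ln\delta-\varepsilon)}\Big).$$

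The condition is exactly that of [1]. Appendix B gives the proof.

**Remark 1.** Like the proof in [1], Theorem 2 concerns one masked vector, averaged over $B$. Neither restriction can be dropped.

- If $W=1$, one of $\langle g\rangle\pm\langle h\rangle$ equals $g\pm h$ exactly, so the pair is not private.
- If $n>W$, anyone who knows $B$ can choose $z\ne0$ with $z^\top B=0$ and read off $z^\top g=z^\top\langle g\rangle$. The theorem therefore gives no protection against a PP that keeps its copy of $B$.

### 5.3 Privacy Analysis: The Passive Party

**Theorem 3.** *Let $\varepsilon>W\ln2$, and let $(m,m')$ be an adjacent pair of size $s\ge2$.*

*(a) We have $P_m\preceq_{\varepsilon,\delta_s}P_{m'}$ and $P_{m'}\preceq_{\varepsilon,\tilde\delta_s}P_m$.*

*(b) If $W\ge2$ and $s\ge3$, then also $P_{m'}\preceq_{\varepsilon,\delta_s}P_m$.*

*Consequently, on any family of nonzero splitting vectors, releasing $B$ is $(\varepsilon,\delta)$-DP for $\delta\ge\max_s\max(\delta_s,\tilde\delta_s)$, where $s$ ranges over the sizes of adjacent pairs in the family. If $W\ge2$ and every vector has at least two ones, $\delta\ge\max_s\delta_s$ suffices.*

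Appendix C gives the proof. Part (a) is Lemmas 1 and 2 plus a union bound. Its first inequality at $s=n$ is the one derived in Appendices D and E of [1]. Part (b) supplies the opposite direction with the same constants, for which [1] gives no argument.

**Remark 2.** The case $s=1$ involves an empty left child. There $K_1$ has eigenvalues $2/\rho,0,0$, and (1) shows that the only eigenvalue of $\Sigma'^{-1}\Sigma$ other than $1$ is $D=1+2/\rho$. The proof of (a) gives the first inequality unchanged. It gives the second with $t$ replaced by $2\varepsilon/W-\ln(1+2/\rho)$.

## 6 Evaluation of the Original Statement

**Example 1.** Take $n=3$, $W=1$, $\sigma_1=\sigma_2=1$ and $\varepsilon=8$. Then $(a,b,c)=(\frac12,\frac14,\frac14)$, and $K_3$ has eigenvalues $\frac14$ and $(1\pm\sqrt{33})/8$. One is negative and the others are below $1$, so

$$\delta_3\le\Pr(y_1^2+y_2^2\ge16-2\ln2)=2e^{-8}<0.001.$$

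Theorem 3 of [1] thus asserts $(8,0.001)$-DP. But $B_{11}$ has variance $1$ under $m=(1,0,0)$ and variance $3$ under $m'=(1,1,0)$. For $\mathcal O=\{|B_{11}|\ge5\}$,

$$P_{m'}(\mathcal O)=2\Phi(-5/\sqrt3)>0.0038,$$

$$e^8P_m(\mathcal O)+0.001=2e^8\Phi(-5)+0.001<0.0028.$$

The next result shows that $s$ cannot be replaced by $n$ for any $W$, and that Theorem 3(b) needs $W\ge2$.

**Proposition 1.** *Fix $W$ and an adjacent pair of size $s\ge2$. For all sufficiently small $\rho$, and then all sufficiently large $\varepsilon$:*

*(i) if $n>Ws$, then $P_m\preceq_{\varepsilon,\delta_n}P_{m'}$ fails;*

*(ii) if $W=1$ and $s=n$, then $P_{m'}\preceq_{\varepsilon,\delta_n}P_m$ fails.*

Appendix D gives the proof.

## 7 Related Work

**Vertical Federated XGBoost.** SecureBoost [3] aggregates encrypted gradients. Le et al. [4] cast split evaluation as a matrix product and mask it with kernel vectors. The mechanism studied here, the matrix $K_n$ and the rank-three reduction are due to Zhang et al. [1]. Our addition to that reduction is the use of (3) to obtain (4) and to simplify (5).

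**Privacy of Gaussian Outputs.** Blocki et al. [6] analyze Gaussians whose covariance is a graph Laplacian, under a rank-one change. Sheffet [7] uses the matrix determinant lemma in such an analysis, so computing the normalizing constant from a low-rank update is a known idea. Wei et al. [8] give the exact privacy profile of any two Gaussians and discuss its asymmetry. The condition in Theorem 2 is the Gaussian bound that follows from Bun and Steinke [9]. The exponential lower bound on a Gaussian tail in Appendix C.2 is due to Chang et al. [10]. We reprove both.

## 8 Conclusion and Future Work

The determinant estimate behind the privacy analysis of MaskedXGBoost follows from two linear identities. They hold for every cycle of length at least two, which yields a corrected guarantee for PP in both directions. These bounds concern individual messages. By Remark 1, protecting AP against PP's entire view would require a change to the protocol.

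## References

[1] B. Zhang, Z. Zhang, H. Jiang, Y. Liu, L. Zheng, Y. Zhou, S. Huang, and J. Wu. Bilateral differentially private vertical federated boosted decision trees. arXiv:2504.21739, 2025.

[2] T. Chen and C. Guestrin. XGBoost: A scalable tree boosting system. *KDD*, 2016.

[3] K. Cheng et al. SecureBoost: A lossless federated learning framework. *IEEE Intelligent Systems*, 2021.

[4] N. K. Le et al. FedXGBoost: Privacy-preserving XGBoost for federated learning. Preprint, 2021.

[5] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

[6] J. Blocki, A. Blum, A. Datta, and O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012. arXiv:1204.2136.

[7] O. Sheffet. Private approximations of the 2nd-moment matrix using existing techniques in linear regression. arXiv:1507.00056.

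[8] Y. Wei, Y. Lu, M. Magdon-Ismail, and V. Zikas. The normal distributions indistinguishability spectrum and its application to privacy-preserving machine learning. arXiv:2309.01243.

[9] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016. arXiv:1605.02065.

[10] S.-H. Chang, P. C. Cosman, and L. B. Milstein. Chernoff-type bounds for the Gaussian error function. *IEEE Transactions on Communications*, 2011.

## Appendix A. Proof of Theorem 1

The active and inactive noises are orthogonal to $m$, so $m^\top B\omega$ and $m^\top B\omega'$ each have law $\mathcal N(0,\kappa^2)$. By continuity, there is an $\eta>0$ such that $|F(x,z)-F(0,0)|<\alpha$ whenever $|x|,|z|<\eta$. A union bound gives $4\Phi(-\eta/\kappa)$. ∎

**Remark 3 (The Integral Bound).** Let $(p,q)$ be $(g^L,h^L+\lambda)$ or $(g^R,h^R+\lambda)$. For $\alpha\le p^2/q$, put $\beta=p^2/q+\alpha$, $\beta'=p^2/q-\alpha$ and

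$$V=\Phi\Big(\frac{-q}\kappa\Big)+\int_0^\infty\sum_\pm\Big[\Phi\Big(\frac{-\sqrt{\beta x}\pm p}\kappa\Big)+\Phi\Big(\frac{\sqrt{\beta'x}\pm p}\kappa\Big)-\frac12\Big]\phi\Big(\frac{x-q}\kappa\Big)\frac{dx}\kappa.$$

The sum under the integral equals $\Pr\big(|(p+\kappa y_1)^2/x-p^2/q|\ge\alpha\big)$. If $\omega\perp\omega'$, the two noises are independent. Conditioning on each child's denominator then bounds the probability in Theorem 1 by the sum of the two values of $V$.

The formula in [1] is this sum without the terms $-\frac12$. It is at least $2$, so it is always a valid bound, but it does not tend to zero.

## Appendix B. Proof of Theorem 2

Condition on $\omega$. The active noise is independent of the input and of the other noises. Adding it is post-processing, so we may omit it.

The remaining noise has independent coordinates, of variance $C\sigma_2^2$ on the active set and $C(2\sigma_1^2+\sigma_2^2)$ elsewhere. Rescale each coordinate to unit variance. Any two inputs are then at some distance $d\le\tau$, and the loss has the law of $d^2/2+dy_1$.

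Put $\ell=\ln(1/\delta)$. The hypothesis says $\tau\le\sqrt{2(\ell+\varepsilon)}-\sqrt{2\ell}$, that is, $\tau^2/2+\tau\sqrt{2\ell}\le\varepsilon$. So the loss exceeds $\varepsilon$ with probability at most $\Pr(y_1>\sqrt{2\ell})\le e^{-\ell}=\delta$, and Lemma 1(i) applies. The argument for $h$ is identical. ∎

## Appendix C. Proof of Theorem 3

### C.1 Part (a)

The loss of $P_m$ against $P_{m'}$ is a sum of $W$ column losses. If it exceeds $\varepsilon$, one of them exceeds $\varepsilon/W$. By Lemmas 1(ii) and 2, this has probability at most

$$W\Pr\Big(\sum_jk_jy_j^2>\frac{2\varepsilon}W+\ln D\Big)\le\delta_s,$$

since $D\ge\frac12$. Exchanging $m$ and $m'$ replaces $1+k_j$ by $1/(1+k_j)$ and $D$ by $1/D\ge\frac12$, which gives $\tilde\delta_s$. Apply Lemma 1(i). ∎

The same argument allows $t+\ln2$ in place of $t$.

### C.2 Part (b)

Let $L$ be the loss of $P_{m'}$ against $P_m$. By (5) and Lemma 2, we may label the eigenvalues so that $k_1>0>k_3>-1$. Write $k_3=-1/(1+\theta)$ with $\theta>0$. Since $1/k_1+1/k_3=\rho/2-1$ by (5),

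$$1/k_1=\theta(1+r),\qquad r:=\rho/(2\theta)>0. \tag{6}$$

This holds for every $s\ge2$. By Lemma 1(i), it suffices to show, for $W\ge2$ and $s\ge3$, that

$$P_{m'}(L>\varepsilon)\le\frac{We^{-\theta t}}{2\sqrt{1+3\theta}}\le\delta_s. \tag{7}$$

**Upper Bound.** Let $X,Y$ be independent, each with the law of $\chi^2_W/W$, and put $w=W/2$. Their density satisfies

$$\frac{w^w}{\Gamma(w)}(xe^{-x})^{w-1}e^{-x}\le\frac{w^we^{1-w}}{\Gamma(w)}e^{-x}\le we^{-x}.$$

The last step is an equality for $w=1$. For $w\ge\frac32$ it follows from Stirling's bound $\Gamma(w+1)\ge\sqrt{2\pi w}\,(w/e)^w$. Thus $\Pr(X\ge x)\le we^{-x}$. Also, $\mathbb Ee^{-uY}=(1+u/w)^{-w}\le1/(1+u)$ for $u\ge0$.

We show below that $r<1$, so $k_1/(1+k_1)\ge1/(1+2\theta)$. Since $k_2\ge0$ and $D\le2$, Lemma 1(ii) lets us realize $L$ so that

$$\frac{2L}W\le\frac X\theta-\frac Y{1+2\theta}+\ln2.$$

Conditioning on $Y$ gives

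$$P_{m'}(L>\varepsilon)\le w\,e^{-\theta t}2^{-\theta}\,\mathbb Ee^{-\theta Y/(1+2\theta)}\le w\,e^{-\theta t}2^{-\theta}\,\frac{1+2\theta}{1+3\theta}.$$

As $(1+2\theta)^2\le(1+3\theta)(1+\frac43\theta)\le(1+3\theta)4^\theta$, the left half of (7) follows.

**The Size of $r$.** The identity $\Sigma'\Sigma'^{-1}=I$ gives $(2+\rho)\gamma_l=\gamma_{l-1}+\gamma_{l+1}$ for $0<l<s$. The sequence $\gamma_1,\dots,\gamma_{s-1}$ therefore has no positive interior maximum. Both of its ends equal $b>0$, so $c\le b$.

Now (3) gives $a\ge(1+\rho)b$, and then $1/b\ge\rho(\rho+3)$. Substituting $1/b=-2/(k_1k_3)=2\theta(1+r)(1+\theta)$ and $\rho=2\theta r$, we obtain

$$\theta(1-r)(1+2r)\ge2r-1.$$

This forces $r<1$. Hence $3\theta(1-r)\ge2r-1$, that is, $r\le(1+3\theta)/(2+3\theta)$. It follows that

$$(1-r^2)(1+\theta)\ge\frac{3+9\theta+6\theta^2}{4+12\theta+9\theta^2}\ge\frac23. \tag{8}$$

**Lower Bound.** By (6) and the inequality $e^z\ge ez$, the density of $k_1y_1^2$ satisfies

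$$\sqrt{\frac{\theta(1+r)\,e^{\theta(1-r)x}}{2\pi x}}\;e^{-\theta x}\ge\sqrt{\frac{e(1-r^2)}{2\pi}}\;\theta e^{-\theta x}\qquad(x>0).$$

In the definition of $\delta_s$, discard $k_2y_2^2\ge0$ and condition on $y_3$. Since $t>0$, this yields

$$\frac{\delta_s}W\ge\sqrt{\frac{e(1-r^2)}{2\pi}}\;e^{-\theta t}\,\mathbb Ee^{-\theta y_3^2/(1+\theta)}=e^{-\theta t}\sqrt{\frac{e(1-r^2)(1+\theta)}{2\pi(1+3\theta)}}.$$

The right half of (7) follows from (8) and $e/(3\pi)>\frac14$. ∎

## Appendix D. Proof of Proposition 1

As $\rho\to0$, (2) gives $\rho b\to1/s$, and then (5) gives $\rho k_1\to2/s$ for the positive root $k_1$. Let $k_*$ be the largest eigenvalue of $K_n$. Since $k_2\le1$, for small $\rho$ it is the root $k_1$ at size $n$.

In case (i), put $(P,Q)=(P_m,P_{m'})$ and let $\nu=k_1$ at size $s$. In case (ii), put $(P,Q)=(P_{m'},P_m)$ and $\nu=-k_3/(1+k_3)=1/\theta$, which exceeds $k_1$ by (6). In both cases $\nu>Wk_*$ for small $\rho$.

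By Lemma 2, some linear function $Z$ of the first column of $B$ has variance $1$ under $P$ and $1/(1+\nu)$ under $Q$. Choose $\xi$ with $Wk_*<\xi<\nu$, and let $\mathcal O=\{Z^2\ge2\varepsilon/\xi\}$. As $\varepsilon\to\infty$,

$$P(\mathcal O)=e^{-\varepsilon/\xi+o(\varepsilon)},\qquad e^\varepsilon Q(\mathcal O)=e^{-(1+\nu-\xi)\varepsilon/\xi+o(\varepsilon)},$$

$$\delta_n\le W\Pr\big(k_*(y_1^2+y_2^2)\ge t\big)=e^{-\varepsilon/(Wk_*)+O(1)}.$$

Both $e^\varepsilon Q(\mathcal O)$ and $\delta_n$ are $o(P(\mathcal O))$, so $P\preceq_{\varepsilon,\delta_n}Q$ fails for large $\varepsilon$. ∎
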